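# Leverage Weights and the Selection of Pure Noise by the Weighted Wilcoxon SCAD Method

Claude

*Autonomous unpublished manuscript*

**Summary:** The weighted Wilcoxon SCAD method (WW-SCAD) resists leverage points through weights computed from all candidate covariates. We ask whether these weights can make it select a covariate that is independent of everything else in the data. They can. Take the usual GR weights, built on any convergent affine equivariant estimate of location and scatter, with normal signal covariates and a noise covariate that is bounded below and unbounded above. Then an arbitrarily small fixed fraction of suitably placed outliers causes the noise to be selected with probability tending to one. We determine which weights avoid this. A fixed positive, bounded, continuous weight function does so at all designs if and only if it is unchanged when two observations swap their noise coordinates. We also classify the robust-distance weights that a continuous choice of location and scatter can repair near the normal design. In fixed dimension, with swap-invariant weights and independent covariates, the BIC-tuned WW-SCAD recovers the signed support of every coordinatewise strictly monotone regression with a regular conditional density. At elliptical designs with a positive continuous density and finite variance, swap invariance costs arbitrarily little in asymptotic variance and local bias.

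**Key words:** Bounded influence; Independence property; Knockoffs; Leverage points; Misspecification; Rank regression; Robust variable selection.

## 1. Introduction

A basic requirement of a variable selection method is that it discard pure noise. Write the covariate vector as $x=(u,v)$, and call $v$ *noise* if it is independent of $(u,Y)$. Given enough moments, least squares and ordinary Wilcoxon regression assign noise a zero population coefficient, however nonlinear or contaminated the relation between $Y$ and $u$ may be.

Wang and Li (2009) combined the SCAD penalty of Fan and Li (2001) with a weighted Wilcoxon dispersion (Naranjo and Hettmansperger, 1994; Chang et al., 1999). They pointed out that the weights must involve every candidate covariate, and that this changes the asymptotic covariance slightly. We study a different consequence. Weighting by a function of $(u,v)$ makes $u$ and $v$ dependent, so $v$ can absorb a lack of fit in $u$. Does the WW-SCAD then select noise, and which weights prevent this?

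The closest work concerns scatter matrices. Oja, Sirkiä and Eriksson (2006) and Nordhausen and Tyler (2015) observed that robust scatter matrices can report correlation between independent variables, and that computing them from pairwise differences removes it. Our repair borrows this symmetry argument. The failure found here is different, however: it occurs when the scatter matrix and the weighted covariance matrix are both block diagonal, so symmetrizing the scatter does not cure it.

A second line of work gives sufficient conditions for selection under misspecification. Li and Duan (1989) used linearity of conditional means of the covariates, and Cook and Nachtsheim (1994) reweighted observations to approach it. Xu et al. (2022) showed that weighted least squares discards irrelevant covariates when the weights make all covariates independent. For rank methods, Wang et al. (2020) treated high-dimensional linear models. Rejchel and Bogdan (2020) treated monotone single-index models under the linearity condition, with sub-Gaussian covariates in high dimension.

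We give necessary and sufficient conditions for weights attached to pairs of observations. The decisive property is the swap symmetry that defines knockoffs (Candès et al., 2018). It is compatible with bounded influence, and its guarantees need neither an index structure nor moments.

Section 2 describes the weights. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Weighted Wilcoxon SCAD with Swap-Invariant Weights

### 2.1 *The method and its weights*

Let $(x_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(x,Y)\in\mathbb R^d\times\mathbb R$, and put $e_i=Y_i-x_i^\top\beta$. The WW-SCAD estimator $\hat\beta_\lambda$ is any minimizer of
$$D_n(\beta)+\sum_{j=1}^d p'_\lambda(|\beta_j^0|)|\beta_j|,\qquad D_n(\beta)=n^{-2}\sum_{i<j}b_{ij}|e_i-e_j|. \tag{1}$$
Unless stated otherwise, $\beta^0$ minimizes $D_n$. The SCAD derivative $p'_\lambda$ takes values in $[0,\lambda]$, equals $\lambda$ on $[0,\lambda]$, and vanishes beyond $3.7\lambda$. The BIC selector minimizes $\log D_n(\hat\beta_\lambda)+df_\lambda\log(n)/n$ over $[0,\lambda_{\max}]$, where $df_\lambda$ counts the nonzero coefficients and $\lambda_{\max}\to0$.

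Let $Q(x)=(x-\mu)^\top S^{-1}(x-\mu)$ be a squared robust distance. *Robust-distance weights* are
$$b_{ij}=w\{Q(x_i)\}\,w\{Q(x_j)\}. \tag{2}$$
The GR weights have $w(t)=\min(1,c/t)$. Wang and Li estimate $(\mu,S)$ by the minimum volume ellipsoid.

We call a weight function *swap-invariant* for $v$ if
$$b\{(u,v),(u',v')\}=b\{(u,v'),(u',v)\}\quad\text{for all }u,v,u',v'. \tag{3}$$
For $S$ block diagonal with respect to $(u,v)$, an example is
$$b(x,x')=\min\Big\{1,\ \frac{c}{(x-x')^\top S^{-1}(x-x')}\Big\}. \tag{4}$$
Here $b(x,x')\|x-x'\|$ is bounded, so the influence function is bounded in both $x$ and $y$. Weighting a pair by its separation is an old device, present in the slope of Sen (1968) and the scatter matrix of Caussinus and Ruiz (1990).

### 2.2 *Computation*

The $L_1$ regression algorithm of Wang and Li applies unchanged. In (4), $S$ may be estimated by a diagonal matrix of squared robust scales. If affine invariance is wanted, one may use a symmetrized M-estimator (Sirkiä, Taskinen and Oja, 2007), whose limit is block diagonal whenever $u$ and $v$ are independent. Neither choice requires knowing which covariates are noise.

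## 3. Asymptotic Properties

### 3.1 *Notation and assumptions*

Let $u\in\mathbb R^s$ and $v\in\mathbb R^q$, with $s,q\ge1$. Write $(x',Y')$ for an independent copy of $(x,Y)$, $\Delta=x-x'$, and $b=b(x,x')$. Except in Section 3.5, $d$ is fixed and we assume the following.

* The design distribution $M$ is not concentrated on a hyperplane.
* The function $b$ is symmetric, positive, bounded and continuous, and $E(b\|\Delta\|^2)<\infty$.
* The response is *regular*: it has a bounded conditional density $f(y\mid x)$ that is positive and continuous in $y$ on some half-line $y>y_0$.

For the GR weights and for (4), $b\|\Delta\|^2$ is bounded, so no moments are required. We do not assume a linear model.

The *pair law* is the probability measure proportional to $b(x,x')\,dM(x)\,dM(x')$, with expectation $E_b$. Define
$$R(\beta)=\tfrac12E\big[b\{|Y-Y'-\beta^\top\Delta|-|Y-Y'|\}\big].$$
To allow estimated weights $b_{ij}\ge0$, put
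$$r_n=n^{-2}\sum_{i<j}|b_{ij}-b(x_i,x_j)|\,\|x_i-x_j\|.$$

**PROPOSITION 1:** *The function $R$ has a unique minimizer $\beta^*$.*

*(a) If $r_n=o_p(1)$, then $\sup_{\lambda\le\lambda_{\max}}\|\hat\beta_\lambda-\beta^*\|=o_p(1)$.*

*(b) Suppose $r_n=O_p(n^{-1/2})$. Let $\lambda=\lambda_n$ satisfy $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, or let $\lambda$ be chosen by BIC with $\sqrt n\lambda_{\max}\to\infty$. Then $P(\operatorname{sgn}\hat\beta_\lambda=\operatorname{sgn}\beta^*)\to1$.*

Estimating $S$ in (4) at rate $n^{-1/2}$ changes every weight by a factor $1+O_p(n^{-1/2})$, uniformly over pairs. Part (b) therefore applies to these estimated weights.

We call $b$ *safe for $v$ at $M$* if $\beta_v^*=0$ for every regular response whose conditional law depends on $x$ only through $u$. When $u$ and $v$ are independent, these are the regular responses for which $v$ is noise.

### 3.2 *Characterization of safe weights*

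**THEOREM 1:** *(a) The function $b$ is safe for $v$ at $M$ if and only if, for some constant matrix $A$,*
$$E_b(v-v'\mid u,u')=A(u-u')\quad\text{almost surely}. \tag{5}$$
*(b) A fixed function $b$ is safe for $v$ at every design with $u$ and $v$ independent if and only if it is swap-invariant.*

For $b=h(x)h(x')$, condition (5) says that
$$E\{vh(x)\mid u\}/E\{h(x)\mid u\}\ \text{ is affine in }u. \tag{6}$$
This is a linearity condition of Li and Duan's type for the reweighted design. In standardized coordinates, part (b) gives the following classification.

**COROLLARY 1:** *(a) The weights $w(\|x\|^2)w(\|x'\|^2)$ are swap-invariant if and only if $w(t)=w(0)e^{-at}$.*

*(b) Suppose $b(Ox,Ox')=b(x,x')$ for every orthogonal $O$. Then $b$ is swap-invariant if and only if it is a function of $\|x+x'\|$ and $\|x-x'\|$.*

### 3.3 *Robust-distance weights*

In practice $(\mu,S)$ changes with the design, and a good choice might conceivably compensate for the failure of (3). For the GR weights it does not.

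**THEOREM 2:** *Let $u\sim N_s(0,I)$. Let $v$ be a scalar independent of $u$, bounded below and unbounded above. Use the GR weights with any affine equivariant $(\hat\mu,\hat S)$ converging in probability to a constant $(\mu,S)$, with $S$ positive definite. Then $S_{uu}=\sigma^2I$ for some $\sigma>0$, and the following holds for all but countably many $t>\sigma\sqrt c$.*

*Let $f_0,f_1$ be bounded, positive, continuous densities, and put $\kappa=2P(\epsilon_1>\epsilon_0)-1$ for independent $\epsilon_k\sim f_k$. Let $Y=\theta^\top u+\epsilon$, where, given $x$, the error has density $f_0$ if $\|u\|\le t$ and $f_1$ otherwise. Then*
$$|\beta_v^*|\ge c_t\,|\kappa|\big/\max(\sup f_0,\sup f_1), \tag{7}$$
*where $c_t>0$ does not depend on $\theta,f_0,f_1$. If $\kappa\ne0$, then with probability tending to one the WW-SCAD selects the noise covariate $v$ for every $\lambda\in[0,\lambda_{\max}]$.*

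The theorem covers exponential, lognormal and Poisson noise. The next result identifies all profiles $w$ for which compensation is possible near the normal design.

**THEOREM 3:** *Let $v$ be scalar, and let $w$ be positive and continuous on $[0,\infty)$, with $w(t)\to0$ as $t\to\infty$. The following are equivalent.*

*(i) There is an affine equivariant functional $(\mu,S)$, with $S$ positive definite, that is defined on a weak neighborhood of $N_d(0,I)$, is weakly continuous at $N_d(0,I)$, and makes (2) safe for $v$ at every design in that neighborhood with $u$ and $v$ independent.*

*(ii) Either $w(t)=c_1e^{-a_1t}+c_2e^{-a_2t}$ or $w(t)=(c_1+c_2t)e^{-a_1t}$, for real $c_1,c_2$ and distinct positive $a_1,a_2$.*

Thus no such functional repairs a profile that is constant near zero or has a polynomial tail.

### 3.4 *Selection consistency without a linear model*

Call $Y$ *increasing in $x_j$* if $P(Y>y\mid x)$ is nondecreasing in $x_j$ for all $y$ and strictly increasing for $y>y_0$. Define *decreasing* in the same way.

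**THEOREM 4:** *Assume the conditions of Proposition 1(b).*

*(a) If $v$ is noise and (3) holds, then $P(\hat\beta_v=0)\to1$.*

*(b) Suppose the pair law is invariant under exchanging $x_j$ and $x'_j$. With probability tending to one, $\hat\beta_j$ is positive if $Y$ is increasing in $x_j$, negative if $Y$ is decreasing in $x_j$, and zero if $f(y\mid x)$ does not involve $x_j$.*

For mutually independent covariates and the weights (4) with diagonal $S$, part (b) applies to every $j$. Interactions and heteroscedasticity are allowed, subject to monotonicity. The limiting signed model is then also unchanged by any strictly increasing transformation of $Y$ that preserves the assumptions.

*Remark 1.* Part (b) extends to dependent covariates with a known positive continuous density $p$. Let $(x^J,x'^J)$ be the pair obtained by exchanging the coordinates in $J$. Multiply (4), with diagonal $S$, by
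$$\min_{J\subseteq\{1,\ldots,d\}}\frac{p(x^J)\,p(x'^J)}{p(x)\,p(x')}\in(0,1].$$
The resulting pair law is invariant under every coordinate exchange.

### 3.5 *Many noise covariates and arbitrary contamination*

The next result is nonasymptotic and does not use the assumptions of Section 3.1.

**THEOREM 5:** *Let $v$ be independent of $(u,Y)$. Let $b\ge0$ be a fixed measurable symmetric function satisfying (3) and $b\|v-v'\|_\infty\le L$ everywhere. There is a universal constant $K$ such that the following holds with probability at least $1-\alpha$. After any replacement of at most $\varepsilon n$ observations, for every*
$$\lambda>L\Big\{K\sqrt{s/n}+\sqrt{2\log(q/\alpha)/n}+2\varepsilon\Big\}$$
*and every initial value with $\|\beta_v^0\|_\infty\le\lambda$, all minimizers of (1) have $\hat\beta_v=0$.*

One may take $b=\min(1,L/\|x-x'\|_\infty)$. The conclusion holds for $\beta^0=0$, and hence for all iterates of (1) started there. The noise covariates may be heavy-tailed, dependent on one another, and far more numerous than the observations. This theorem controls only the selection of noise.

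### 3.6 *Efficiency and local robustness*

In the linear model, the asymptotic covariance and local contamination bias of Wang and Li depend on the weights only through
$$g(x)=\int b(x,x')(x-x')\,dM(x').$$
Their matrices are $C=E\{g(x)x^\top\}$ and $V=E\{g(x)g(x)^\top\}$. At a standardized design symmetric about zero, the weights (2) give a constant multiple of $g_w(x)=w(\|x\|^2)x$.

**THEOREM 6:** *Let $M$ be symmetric about zero with finite second moments, and let $w$ be positive and continuous.*

*(a) Suppose $M$ has a positive, continuous, spherically symmetric density, and $\sqrt t\,w(t)\to0$ as $t\to\infty$. Then there are weight functions $b_k$, depending only on $\|x+x'\|$ and $\|x-x'\|$, with $\sup_x\|g_k(x)-g_w(x)\|\to0$.*

*(b) Suppose $w(t)=\int_0^\infty e^{-at}\nu(da)$ for a positive measure $\nu$, and put*
$$W(t)=\int_0^\infty\frac{e^{-at}}{E\,e^{-a\|x\|^2}}\,\nu(da).$$
*If $W(0)<\infty$, then $b=W(\|x\|^2+\|x'\|^2)$ is swap-invariant and has $g=g_w$ exactly.*

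Part (a) includes the GR weights, and implies convergence of $C$, $V$ and the whole influence function. It is a first-order statement. The $b_k$ concentrate on progressively fewer pairs, so (4) or part (b) is the more practical choice.

## 4. Examples

The first three examples use the design, the GR weights and a nonexceptional $t$ from Theorem 2.

*Example 1.* Let $f_1=(1-\pi)f_0+\pi f_0(\cdot-a)$ with $a\ne0$. A fraction $\pi$ of the leverage points in $u$ then have outlying responses, and $\kappa$ is a nonzero multiple of $\pi$. By (7), the coefficient of $v$ is at least of order $\pi$, although the outliers are unrelated to $v$. With the weights (4) it is zero.

*Example 2.* Let $f_0$ be standard normal and let $f_1$ be the density of $\frac23N(-1,1)+\frac13N(2,1)$. Then $E(Y\mid x)=\theta^\top u$ exactly, but
$$P(\epsilon_1>\epsilon_0)=\tfrac23\Phi(-1/\sqrt2)+\tfrac13\Phi(\sqrt2)\approx0.467.$$
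Noise is selected even though the linear model for the mean is correct.

*Example 3.* Adding $\gamma v$ to either response adds $\gamma$ to $\beta_v^*$. If $\gamma$ lies strictly between $0$ and $-\beta_v^*$, the covariate $v$ is relevant but is selected with the wrong sign. The weights (4) give the right sign, by Theorem 4(b).

*Example 4.* At the bivariate standard normal design, the profile $w(t)=c/(c+t)$ has $\nu(da)=ce^{-ca}da$. Theorem 6(b) gives
$$b_{ij}=\frac{c}{c+Q(x_i)+Q(x_j)}+\frac{2c}{\{c+Q(x_i)+Q(x_j)\}^2}.$$
These weights have the same influence function as (2) at that design. They are swap-invariant for every $\mu$ and every diagonal $S$, whereas Theorem 3 rules out repairing the product form.

## 5. Summary

Leverage weights can turn a lack of fit in one covariate into an apparent effect of an independent covariate. Swap invariance is exactly the property of a fixed weight function that prevents this. Among products of robust-distance weights it leaves only the exponential profile, but the pairwise form of the Wilcoxon dispersion admits many other bounded-influence choices.

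Our negative results are asymptotic. The spurious coefficient can be small, and we have not studied the sample sizes at which it becomes visible. Our guarantees for dependent irrelevant covariates require (5) or a known design density.

## Appendix: Proofs

Write
$$U_n(\beta)=n^{-2}\sum_{i<j}b_{ij}(x_i-x_j)\operatorname{sgn}(e_i-e_j),\qquad U(\beta)=\tfrac12E\{b\Delta\operatorname{sgn}(Y-Y'-\beta^\top\Delta)\}.$$
Then $-U_n(\beta)$ is a subgradient of $D_n$, and $\nabla R=-U$ for regular responses.

We use one standard maximal inequality. Let $k$ be a square-integrable function of a pair of observations, and let $B$ range over a VC class of index $m$. The U-statistics with kernels $k1_B$ have expected maximal deviation from their means at most a universal constant times $(mEk^2/n)^{1/2}$. For sample means this follows from van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1). It passes to U-statistics by Jensen's inequality and the representation of Hoeffding (1963) as an average of means of $\lfloor n/2\rfloor$ independent terms. The signs in $U_n$ are differences of indicators from VC classes whose index is linear in the number of free coefficients.

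### *Proof of Proposition 1*

The function $R$ is finite and convex. For $\gamma\ne0$, $R(t\gamma)/t\to\frac12E(b|\gamma^\top\Delta|)>0$ as $t\to\infty$, so a minimizer $\beta^*$ exists. The map $U$ is Lipschitz with constant $(\sup f)E(b\|\Delta\|^2)$.

Put $\ell=(\|\beta^*\|+1)\|\Delta\|$. For $|t|\le\ell$, the conditional density of $Y-Y'$ at $t$ is at least
$$\int_{y_0+\ell+1}^{y_0+\ell+2}f(y+t\mid x)f(y\mid x')\,dy.$$
This is positive and continuous in $t$, so it has a minimum $p_0(x,x')>0$. For $\|\gamma\|\le1$, integrating twice gives
$$R(\beta^*+\gamma)-R(\beta^*)\ge\tfrac12E\{bp_0(\gamma^\top\Delta)^2\}.$$
The quadratic form is positive definite. By convexity, for some $c_0>0$ and all $\gamma$,
$$R(\beta^*+\gamma)-R(\beta^*)\ge c_0\min(\|\gamma\|^2,\|\gamma\|). \tag{A.1}$$
In particular $\beta^*$ is unique.

(a) The maximal inequality gives $\zeta_n:=\sup_\beta\|U_n(\beta)-U(\beta)\|\le r_n+O_p(n^{-1/2})$. Integration along segments shows that $D_n-R$ is $\zeta_n$-Lipschitz. Comparing (1) at $\hat\beta_\lambda$ and $\beta^*$ and using (A.1), we obtain
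$$\|\hat\beta_\lambda-\beta^*\|\le(\zeta_n+\sqrt d\,\lambda)/c_0$$
whenever the right side is less than one.

(b) Now $\zeta_n=O_p(n^{-1/2})$. The following statements hold with probability tending to one. Let $T$ be the support of $\beta^*$. Since $\|\beta^0-\beta^*\|\le\zeta_n/c_0$, the penalty coefficients at $\lambda_n$ are zero on $T$ and $\lambda_n$ off $T$. The penalty vanishes at $\beta^*$, so $\hat\beta=\hat\beta_{\lambda_n}$ satisfies
$$D_n(\hat\beta)\le D_n(\beta^*),\qquad \|\hat\beta-\beta^*\|\le\zeta_n/c_0.$$
Let $\bar\beta$ equal $\hat\beta$ on $T$ and zero elsewhere. Since $U$ is Lipschitz and $U(\beta^*)=0$, we have $\|U_n(\bar\beta)\|_\infty=O_p(n^{-1/2})$, which is less than $\lambda_n$. By the subgradient inequality, (1) at $\hat\beta$ exceeds its value at $\bar\beta$ by at least
$$\{\lambda_n-\|U_n(\bar\beta)\|_\infty\}\,\|\hat\beta_{T^c}\|_1.$$
Hence $\hat\beta_{T^c}=0$.

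For BIC, take $\lambda_n=\lambda_{\max}$ above. By (a), every $\hat\beta_\lambda$ has the correct signs on $T$. Moreover,
$$0\le D_n(\hat\beta)-D_n(\beta^0)\le D_n(\beta^*)-D_n(\beta^0)\le\zeta_n^2/c_0.$$
With residuals evaluated at $\beta^*$,
$$D_n(\beta^*)\ge n^{-2}\sum_{i<j}b(x_i,x_j)\min(|e_i-e_j|,\|x_i-x_j\|)-r_n,$$
and the right side has a positive limit. Thus no fit improves on $\log D_n(\hat\beta)$ by more than $O_p(1/n)$. An extra coefficient costs $\log(n)/n$, so BIC selects $T$. ∎

### *Proof of Theorem 1*

(a) Assume (5), and let $\theta$ minimize $R(\cdot,0)$. The function
$$\psi=E[\operatorname{sgn}\{Y-Y'-\theta^\top(u-u')\}\mid x,x']$$
depends only on $(u,u')$, and $E_b\{(u-u')\psi\}=0$. By (5), $E_b\{(v-v')\psi\}=0$ as well. Hence $U(\theta,0)=0$ and $\beta^*=(\theta,0)$.

Conversely, assume safety. Let $\Psi$ be the vector space of finite sums
$$\psi(u,u')=\sum_k\{\phi_k(u)\chi_k(u')-\chi_k(u)\phi_k(u')\},$$
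with $\phi_k,\chi_k$ bounded and measurable. We first realize a positive multiple of each $\psi\in\Psi$ as a conditional expected sign.

Choose nonzero smooth functions $G_k$ supported in disjoint closed subintervals of $(0,1)$. Put
$$p_k=G_k'',\qquad q_k=G_k'''\Big/\Big\{2\int(G_k'')^2\Big\},\qquad \omega(p,q)=\int_0^1\!\!\int_0^1\operatorname{sgn}(t-t')p(t)q(t')\,dt\,dt'.$$
Each $p_k$ and $q_k$ is orthogonal to $1$ and $t$. Among the functions $1,p_k,q_k$, the only nonzero values of the antisymmetric form $\omega$ are therefore $\omega(p_k,q_k)=-\omega(q_k,p_k)=1$.

Let $\Phi(Y)$ have conditional density
$$1+\eta\sum_k\{\phi_k(u)p_k(t)+\chi_k(u)q_k(t)\},\qquad 0<t<1.$$
For small $\eta>0$ this defines a regular response, and $E\{\operatorname{sgn}(Y-Y')\mid x,x'\}=\eta^2\psi$.

Suppose $E_b\{(u-u')\psi\}=0$. Then zero minimizes $R(\cdot,0)$. Safety forces $\beta^*=0$, so $E_b\{(v-v')\psi\}=0$. Thus the kernel of the first linear map on $\Psi$ is contained in that of the second, and there is a matrix $A$ with
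$$E_b[\{v-v'-A(u-u')\}\psi]=0\quad\text{for all }\psi\in\Psi.$$
By symmetry of the pair law, $v-v'-A(u-u')$ is orthogonal to every product $\phi(u)\chi(u')$. This is (5).

(b) Under (3) and independence, exchanging $v$ and $v'$ preserves the pair law. Hence (5) holds with $A=0$.

Conversely, fix $v_1\ne v_2$. Let $u$ be standard normal, and let $v$ independently take values $v_1,\ldots,v_m$, not all in a hyperplane, with positive probabilities $\pi_k$. The left side of (5) is bounded, so $A=0$. By continuity, for all $u,u'$,
$$\sum_{k,l}\pi_k\pi_l(v_k-v_l)\,b\{(u,v_k),(u',v_l)\}=0.$$
Letting $\pi\to(\frac12,\frac12,0,\ldots,0)$ gives (3). ∎

### *Proof of Corollary 1*

(a) Taking $u'=0$ and $v'=0$ in (3) gives $w(r+t)w(0)=w(r)w(t)$. Its positive continuous solutions are the exponentials, and these satisfy (3).

(b) Write $b=B(m,\delta)$ with $m=x+x'$ and $\delta=x-x'$. Condition (3) is $B(m,J\delta)=B(m,\delta)$, where $J=\operatorname{diag}(I_s,-I_q)$. Sufficiency follows at once.

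For necessity, orthogonal invariance gives $B(m,OJO^\top\delta)=B(m,\delta)$ for every $O$. If $\|\delta\|=\|\tilde\delta\|$, then $\delta+\tilde\delta$ and $\delta-\tilde\delta$ are orthogonal. Choose $O$ so that they lie in the $+1$ and $-1$ eigenspaces of $OJO^\top$. Then $OJO^\top\delta=\tilde\delta$. So $B$ depends on $\delta$ only through its norm, and orthogonal invariance gives the same for $m$. ∎

### *Proof of Theorem 2*

The design is invariant under orthogonal transformations of $u$. By equivariance so is $(\mu,S)$, and therefore
$$Q(x)=\|u\|^2/\sigma^2+Q_v,\qquad Q_v=(v-\mu_v)^2/\rho^2,$$
for some $\sigma,\rho>0$. Put
$$h=\min(1,c/Q),\qquad m=E(vh)/Eh,\qquad G(t)=E\big[(v-m)h\,1\{\|u\|>t\}\big].$$

We claim that the zeros of $G$ in $(\sigma\sqrt c,\infty)$ are isolated. On this interval,
$$G'(t)=-c\,k(t)H(t^2/\sigma^2),\qquad H(r)=E\frac{v-m}{r+Q_v}=\int_0^\infty e^{-ra}E\{(v-m)e^{-aQ_v}\}\,da,$$
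where $k>0$ is the density of $\|u\|$. The function $H$ is analytic for $r>0$. If it vanished identically, two applications of uniqueness of Laplace transforms would give
$$E\big[(v-m)e^{-Q_v}1\{Q_v>\ell\}\big]=0\quad\text{for all }\ell.$$
For large $\ell$, however, the event $Q_v>\ell$ implies $v>m$, because $v$ is bounded below. It has positive probability, because $v$ is unbounded above. This is a contradiction. Hence $H$ has isolated zeros, and Rolle's theorem proves the claim.

Fix $t$ with $G(t)\ne0$. Since $(u,v,\epsilon)$ and $(-u,v,\epsilon)$ have the same law, uniqueness gives $\beta_u^*=\theta$. With $\phi(u)=1\{\|u\|>t\}$,
$$E\{\operatorname{sgn}(\epsilon-\epsilon')\mid x,x'\}=\kappa\{\phi(u)-\phi(u')\},$$
so $U_v(\theta,0)=\kappa\,G(t)\,Eh$. Let $\bar f=\max(\sup f_0,\sup f_1)$. Since $U_v(\theta,\beta_v^*)=0$,
$$|\kappa G(t)|\,Eh\le\bar f\,|\beta_v^*|\,E\{b(v-v')^2\}=2\bar f\,|\beta_v^*|\,Eh\,E\{h(v-m)^2\}.$$
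This proves (7).

Finally, consistency of $(\hat\mu,\hat S)$ and the quadratic decay of $h$ give $\sup_x(1+\|x\|)|\hat h(x)-h(x)|=o_p(1)$. Thus $r_n=o_p(1)$, and Proposition 1(a) applies. ∎

### *Proof of Theorem 3*

*(i) implies (ii).* Fix $y\ne0$. Take $u$ standard normal and, independently, $v\sim(1-\varepsilon)N(0,1)+\varepsilon\delta_y$. By equivariance and continuity,
$$Q=\|u\|^2/\sigma_\varepsilon^2+(v-\mu_\varepsilon)^2/\rho_\varepsilon^2,$$
with $\mu_\varepsilon\to0$ and $\rho_\varepsilon\to\rho>0$ as $\varepsilon\to0$. The limit $\rho$ does not depend on $y$.

For small $\varepsilon$, the function in (6) is affine and even in $u$, so it is a constant $m_\varepsilon$. Hence
$$E\big[(v-m_\varepsilon)\,w\{r+(v-\mu_\varepsilon)^2/\rho_\varepsilon^2\}\big]=0\quad\text{for all }r\ge0. \tag{A.2}$$
Taking $r=0$ shows that $m_\varepsilon\to0$.

Let $\varphi$ be the standard normal density. After substituting $z=v-\mu_\varepsilon$, the normal component of (A.2) becomes
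$$(1-\varepsilon)e^{-\mu_\varepsilon^2/2}\int\{(\mu_\varepsilon-m_\varepsilon)\cosh(\mu_\varepsilon z)-z\sinh(\mu_\varepsilon z)\}\,w(r+z^2/\rho_\varepsilon^2)\,\varphi(z)\,dz.$$
Put $W_k(r)=\int z^kw(r+z^2/\rho^2)\varphi(z)\,dz$. By dominated convergence, for each $r$,
$$(\mu_\varepsilon-m_\varepsilon)\{W_0(r)+o(1)\}-\mu_\varepsilon\{W_2(r)+o(1)\}+\varepsilon y\{w(r+y^2/\rho^2)+o(1)\}=0.$$
Normalize the vector $(\mu_\varepsilon-m_\varepsilon,-\mu_\varepsilon,\varepsilon y)$ to unit length and pass to a convergent subsequence. This shows that $W_0$, $W_2$ and $w(\cdot+y^2/\rho^2)$ are linearly dependent.

Suppose first that $W_0$ and $W_2$ are linearly independent. Then every translate $w(\cdot+t)$ with $t>0$ lies in their span, and by continuity so does $w$. The translates span a space of dimension at most two, on which translation is a continuous semigroup $e^{t\Gamma}$. Thus $w(t)=(e^{t\Gamma}w)(0)$. Positivity excludes nonreal eigenvalues of $\Gamma$, and $w(t)\to0$ forces decaying exponentials. This gives (ii).

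Suppose instead that $W_2=\gamma W_0$, where necessarily $\gamma>0$. We have
$$W_0(r)=Ew(r+\chi_1^2/\rho^2),\qquad W_2(r)=Ew(r+\chi_3^2/\rho^2).$$
Define $\mathcal Kg(r)=Eg(r+\chi_2^2/\rho^2)$. Adding an independent $\chi_1^2/\rho^2$ to $r$ and averaging gives $\mathcal K^2w=\gamma\mathcal Kw$. Since $\chi_2^2$ is exponential, every bounded continuous $g$ satisfies
$$g=\mathcal Kg-2\rho^{-2}(\mathcal Kg)'.$$
So $\mathcal K$ is injective, $\mathcal Kw=\gamma w$, and $w=\gamma w-2\gamma\rho^{-2}w'$. Hence $w$ is a single exponential, and (ii) holds again.

*(ii) implies (i).* Let $(\mu_0,S_0)$ be the multivariate $t$ M-functional with two degrees of freedom. It is affine equivariant and weakly continuous on a weakly open set containing the nondegenerate normal laws (Dudley, Sidenko and Wang, 2009). Let $S(M)$ be $S_0$ evaluated at the law of $x-x'$. If $u$ and $v$ are independent, that law is invariant under $J=\operatorname{diag}(I_s,-1)$, so $S(M)$ is block diagonal.

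With $Q$ based on $S(M)$ and a trial center $\mu$, set
$$m_a(\mu)=E(xe^{-aQ})/E(e^{-aQ}).$$
Let $F=m_{a_1}-m_{a_2}$ for the first form of $w$, and $F=\partial m_a/\partial a$ at $a=a_1$ for the second. At the standard normal, $S=\rho^2I$ for some $\rho>0$, and $m_a(\mu)=2a\mu/(\rho^2+2a)$. So $F(\mu)$ is a nonzero multiple of $\mu$ there.

The integrands and their parameter derivatives are bounded and equicontinuous, locally uniformly in the parameters. As $M$ tends weakly to the standard normal, $F$ therefore converges to this linear map in $C^1$ on compact sets. It follows that, for $M$ near the normal, $F$ has exactly one zero in
$$\{\mu:(\mu-\mu_0)^\top S^{-1}(\mu-\mu_0)\le1\},$$
and that this zero tends to $0$. Define $\mu(M)$ to be the zero in this ellipsoid when there is exactly one, and $\mu_0(M)$ otherwise. This functional is affine equivariant and weakly continuous at the normal.

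Now let $M$ be near the normal, with $u$ and $v$ independent. Then $Q=Q_u+Q_v$, and weighting by $e^{-aQ}$ preserves independence. Let $m$ be the $v$-coordinate of $m_{a_1}$, so that $v-m$ is orthogonal to $e^{-a_1Q_v}$. The equation $F=0$ says that it is also orthogonal to $e^{-a_2Q_v}$ in the first case, and to $Q_ve^{-a_1Q_v}$ in the second. In either case $E\{(v-m)w(r+Q_v)\}=0$ for all $r\ge0$, which gives (6). ∎

### *Proof of Theorem 4*

Part (a) follows from Theorem 1(b) and Proposition 1(b).

For (b), let $\bar\beta$ be $\beta^*$ with coordinate $j$ set to zero, and put
$$\psi(x,x')=E\{\operatorname{sgn}(Y-Y'-\bar\beta^\top\Delta)\mid x,x'\}.$$
Let $\tilde\psi$ be its value after exchanging $x_j$ and $x'_j$. Invariance of the pair law gives
$$U_j(\bar\beta)=\tfrac14E\{b\,\Delta_j(\psi-\tilde\psi)\}.$$

Suppose $Y$ is increasing in $x_j$. If $\Delta_j>0$, the exchange makes $Y$ stochastically smaller and $Y'$ stochastically larger, and leaves $\bar\beta^\top\Delta$ fixed. So $\psi\ge\tilde\psi$. The inequality is strict, because $Y'+\bar\beta^\top\Delta>y_0$ with positive conditional probability. It reverses when $\Delta_j<0$. Thus $U_j(\bar\beta)>0$.

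Along the $j$th coordinate line through $\bar\beta$, the convex function $R$ has negative derivative at $0$ and is minimized at $\beta_j^*$. Hence $\beta_j^*>0$. The decreasing case is analogous. If $f$ does not involve $x_j$, then $U_j(\bar\beta)=0$, and uniqueness gives $\beta_j^*=0$. Proposition 1(b) completes the proof. ∎

### *Proof of Theorem 5*

Fix a noise coordinate $j$. For each $\theta\in\mathbb R^s$, the kernel
$$b(x,x')(v_j-v'_j)\operatorname{sgn}\{Y-Y'-\theta^\top(u-u')\}$$
is bounded by $L$. Exchanging $v$ and $v'$ reverses its sign and preserves the law of the two observations, so it has mean zero.

Let $Z_j=\sup_\theta|U_{n,j}(\theta,0)|$ for the uncontaminated sample. The maximal inequality gives $EZ_j\le KL\sqrt{s/n}$. Changing one observation changes $Z_j$ by at most $2L/n$, so the inequality of McDiarmid (1989) gives
$$P(Z_j>EZ_j+t)\le e^{-nt^2/(2L^2)}.$$
Take $t=L\sqrt{2\log(q/\alpha)/n}$ and a union bound over $j$. Replacing $\varepsilon n$ observations adds at most $2L\varepsilon$ to each $Z_j$. On the resulting event, $\max_jZ_j<\lambda$ for every contaminated sample. For that sample,
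$$D_n(\theta,\beta_v)+\lambda\|\beta_v\|_1\ge D_n(\theta,0)+(\lambda-\max_jZ_j)\|\beta_v\|_1.$$
All noise coordinates have penalty coefficient $\lambda$. Setting a nonzero $\beta_v$ to zero therefore strictly decreases (1). ∎

### *Proof of Theorem 6*

(a) Since $g_w(x)\to0$ as $\|x\|\to\infty$, it is a uniform limit of functions $g_{\tilde w}$ with $\tilde w\ge0$ continuous and compactly supported. It suffices to approximate these.

Let $p$ be the design density, and let $k_\eta$ be a continuous radial probability density supported on the ball of radius $\eta$. Set
$$b_\eta=\frac{k_\eta(x+x')\,\tilde w(\|x-x'\|^2/4)}{2\,p\{(x-x')/2\}}+\eta\,e^{-\|x\|^2-\|x'\|^2}.$$
This function satisfies the assumptions of Section 3.1 and depends only on $\|x\pm x'\|$. Substituting $z=x+x'$ gives
$$g_\eta(x)=\int k_\eta(z)\,g_{\tilde w}(x-z/2)\,\frac{p(x-z)}{p(x-z/2)}\,dz+O(\eta),$$
uniformly in $x$. For $\|z\|\le1$, the factor multiplying $k_\eta$ is continuous and vanishes for $x$ outside a fixed compact set. Hence $g_\eta\to g_{\tilde w}$ uniformly as $\eta\to0$.

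(b) Swap invariance is immediate. By symmetry, $E(x'e^{-a\|x'\|^2})=0$. Fubini's theorem then gives $g(x)=x\int e^{-a\|x\|^2}\nu(da)=g_w(x)$. ∎
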